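# A Short Proof of the Optimal Oblivious Load for Sparse Traffic in Square Torus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** An oblivious routing policy fixes its routes before the traffic is known. Ramakanth and Modiano showed that on an $N\times N$ torus with unit-capacity links, splittable routes and at most $k\le N^2/2$ sources and sinks of at most unit rate, the best achievable worst-case link load is about $\sqrt{2k}/4$, with equality when $2k$ is a perfect square. We give a short, self-contained proof of both of their bounds. The lower bound is a double count. The upper bound is an explicit routing along whole rows and columns. The proof needs no symmetry reduction, linear programming duality or max-flow argument, and it has no separate cases for nearby endpoints or odd $N$. It also gives the exact optimal load for every $k\le 2\lfloor N/2\rfloor^2$, and a short supplement covers all larger $k$.

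**Index Terms—** oblivious routing, load-balancing, torus networks, sparse traffic, satellite networks

## I. Introduction

A network operator who cannot predict demand may fix all routes in advance and judge them by the largest link load that any admissible demand can cause. In a Low-Earth Orbit constellation the intersatellite links approximately form a torus, and most of the demand enters at a few satellites. This motivates the study of oblivious routing on a torus under sparse traffic.

When every node may be active, the problem is well understood. Valiant Load-Balancing (VLB) [2] is optimal on the torus, and later work shortened its paths while keeping its worst-case load [3], [4]. Ramakanth and Modiano [1] introduced the sparse version, in which at most $k$ nodes send and at most $k$ nodes receive. Their main result [1, Theorems 1 and 2] concerns the $N\times N$ torus with $k\le N^2/2$. The optimal load is $\sqrt{2k}/4$ when $2k$ is a perfect square. Otherwise it lies between the values at the two neighboring such $k$.

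To our knowledge, theirs is the only earlier proof. Its lower bound reduces the problem to symmetric policies, applies the minimax theorem, and solves a dual linear program for a "Split-Diamond" traffic matrix. A lemma on the vertices of the traffic polytope then returns to sparse matrices. Its upper bound uses Local Load-Balancing (LLB), which spreads traffic over a cross-shaped "stem" at each endpoint and joins the two stems by link-disjoint paths. The paths come from Menger's theorem and a geometric analysis of minimum cuts. Two kinds of overlap between the stems are treated separately.

Our contributions are the following.

1. We prove the lower bound directly for every policy, by giving each link its own traffic matrix and averaging over the links (Theorem 1).
2. We prove the upper bound with an explicit variant of LLB (Theorem 2). The idea is to assign whole rows and columns to the traffic, and to let the middle phase reuse the links of the stems. Every row meets every column, so the disjoint-paths problem becomes a count of rows and columns (Lemma 2), and overlapping stems need no attention.
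3. The two bounds are equal for every $k\le 2\lfloor N/2\rfloor^2$, whether or not $2k$ is a square. With a supplementary argument for larger $k$, we obtain the exact optimum for all $N$ and $k$ (Theorem 3).

Several ingredients come from earlier work. The stems, the three phases, the balls around the two endpoints and the use of both directions of a ring are in [1]. Our exact value already appears there as a lower bound [1, Appendix F]. Charging a route for the links near its endpoints is also the dual certificate of Amir et al. [5]. Lemma 1 is the easy direction of the matching duality used in [3], [5]. Using a grid as a crossbar is standard in work on disjoint paths; see, e.g., [6].

Section II describes the model. Sections III–V contain the whole proof of the main result and use no outside theorem. Section VI treats larger $k$, and Section VII concludes. Appendices A and B recover the Split-Diamond traffic and the LLB guarantee from our argument. We do not treat the extensions in [1] to rectangular or higher-dimensional tori.

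## II. Model and Problem Formulation

### A. Network Model and Notation

Let $N\ge2$ and $V=(\mathbb Z/N\mathbb Z)^2$. Each node $i$ has a directed link of unit capacity to $i+e$ for each of the four directions $e\in\{\pm(1,0),\pm(0,1)\}$. The link set $E$ therefore has $4N^2$ elements. (For $N=2$, parallel links are kept distinct.)

We write $\Delta(u,v)$ for the hop distance, and $B_j(v)=\{u:\Delta(u,v)\le j\}$ for the ball of radius $j$. A *line* is a row or a column. Each line is a bidirectional ring, and each link belongs to exactly one line.

### B. Routing Policies and Traffic

A routing policy $f\in\mathcal R$ specifies a nonnegative unit flow $(f^{s,t}_\ell)_{\ell\in E}$ from each source $s$ to each destination $t\ne s$. The further condition $f^{s,t}_\ell\le1$ of [1] can be met by deleting cycles, which increases no load.

A traffic matrix $d=(d_{s,t})_{s\ne t}$ is nonnegative, and each node sends at most one unit and receives at most one unit. It is *$k$-limited* if its total traffic is at most $k$. It is *$k$-sparse* if at most $k$ nodes send and at most $k$ nodes receive. Throughout, $k$ is a positive integer. Let $\mathcal D_k$ be the set of $k$-limited matrices, which contains every $k$-sparse matrix. Define

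$$
\mathrm{Load}_\ell(f,d)=\sum_{s\neq t}d_{s,t}f^{s,t}_\ell,\qquad \mathrm{MaxLoad}(f,d)=\max_{\ell\in E}\mathrm{Load}_\ell(f,d).
$$

### C. Problem Formulation

The optimal oblivious load is

$$
\theta^*(k)=\min_{f\in\mathcal R}\max_{d\in\mathcal D_k}\mathrm{MaxLoad}(f,d).
$$

We prove lower bounds with $k$-sparse matrices and upper bounds for all $k$-limited matrices, so the results hold for both classes. Both bounds involve

$$
F(k)=\frac{k+2r(r-1)}{4(2r-1)},\qquad r=\left\lceil\sqrt{k/2}\,\right\rceil. \tag{1}
$$

For fixed $r$, this expression equals $(r-1)/2$ at $k=2(r-1)^2$ and $r/2$ at $k=2r^2$. Thus $F$ interpolates $\sqrt{2k}/4$ linearly between the values of $k$ for which $2k$ is a perfect square. By concavity, $F(k)\le\sqrt{2k}/4$.

## III. Preliminary Analysis

### A. Bounding the Load on a Link

**Lemma 1.** *Fix a link $\ell$. Suppose that $f^{s,t}_\ell\le c+p_s+q_t$ for all $s\ne t$, where $c,p_s,q_t\ge0$. Then every $d\in\mathcal D_k$ satisfies*

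$$
\mathrm{Load}_\ell(f,d)\le ck+\sum_s p_s+\sum_t q_t .
$$

*Proof.* Multiply by $d_{s,t}$ and sum. The total traffic is at most $k$, and each node sends and receives at most one unit. ∎

### B. Chains of Rows and Columns

A *chain* is a sequence of one, two or three distinct lines that alternates between rows and columns. Consecutive lines of a chain meet in one node.

**Lemma 2.** *Let $L$ and $L'$ each consist of $w$ rows and $w$ columns. There are $2w$ chains, no two sharing a line, such that each line of $L$ begins one chain and each line of $L'$ ends one chain.*

*Proof.* Suppose that $L\setminus L'$ has $a$ rows and $b$ columns. Then so does $L'\setminus L$. By symmetry, assume $a\ge b$.

Make each line of $L\cap L'$ a chain by itself. Pair the $b$ columns of $L\setminus L'$ with $b$ rows of $L'\setminus L$, and pair $b$ rows of $L\setminus L'$ with the $b$ columns of $L'\setminus L$.

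This leaves $a-b$ rows on each side. Pair them, and join each pair through its own column outside $L\cup L'$. There are $N-w-b$ such columns. This is at least $a-b$, because $L\cup L'$ contains $w+a\le N$ rows. ∎

## IV. Worst-Case Load Lower Bound

A route between distant nodes must leave each small ball around its source and enter each small ball around its destination. We count these crossings first by source and then by link.

**Theorem 1.** *Let $k\le2\lfloor N/2\rfloor^2$. For every policy $f\in\mathcal R$ there is a $k$-sparse matrix $d$ with $\mathrm{MaxLoad}(f,d)\ge F(k)$.*

*Proof.* Put $n=\lfloor N/2\rfloor$ and $t^*=(n,n)$, and take $r\le n$ from (1). Write

$$
k=2(r-1)^2+2\alpha(2r-1),\qquad 0<\alpha\le1,
$$

so that $F(k)=(r-1+\alpha)/2$. When $2k$ is a perfect square, $\alpha=1$.

For a source $s$, let $t=s+t^*$. Consider the following $2r$ cuts: the links leaving $B_j(s)$, and the links entering $B_j(t)$, for $0\le j<r$. Each separates $s$ from $t$, and so carries at least one unit of the flow $f^{s,t}$.

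These cuts are disjoint. A link leaving $B_j(s)$ starts at distance exactly $j$ from $s$, and a link entering $B_j(t)$ ends at distance exactly $j$ from $t$. A link in cuts of both kinds would give $\Delta(s,t)\le2r-1$, whereas $\Delta(s,t)=2n$.

Define the weight $x^s_\ell$ to be $1$ on the cuts with $j<r-1$, $\alpha$ on the two cuts with $j=r-1$, and $0$ elsewhere. Then

$$
\sum_{\ell\in E}x^s_\ell f^{s,s+t^*}_\ell\ge2(r-1+\alpha)=4F(k). \tag{2}
$$

A ball of radius $j<r$ meets $2j+1$ rows and $2j+1$ columns, each in an arc that is not the whole ring. Its cut therefore has $2j+1$ links in each direction. The total weight of the links in any one direction is

$$
2\big[1+3+\dots+(2r-3)+\alpha(2r-1)\big]=k.
$$

Since $x^s$ is the translate of $x^0$ by $s$, it follows that $\sum_s x^s_\ell=k$ for every link $\ell$.

Let $d^\ell\in\mathcal D_k$ be the matrix in which each $s$ sends $x^s_\ell$ to $s+t^*$. Summing (2) over the $N^2$ sources gives

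$$
\frac1{4N^2}\sum_{\ell\in E}\mathrm{Load}_\ell(f,d^\ell)\ge F(k). \tag{3}
$$

Hence some link $\ell$ has $\mathrm{Load}_\ell(f,d^\ell)\ge F(k)$. The demands $x^s_\ell$ lie in $[0,1]$ and sum to $k$. So this load does not decrease if we instead give one unit to each of the $k$ sources with the largest $f^{s,s+t^*}_\ell$. The resulting matrix is $k$-sparse. ∎

## V. Optimal Oblivious Routing for Sparse Traffic

Fix an integer $r\ge1$ with $w=2r-1\le N$. For a node $v$, let $L(v)$ consist of the $w$ rows and $w$ columns that meet $B_{r-1}(v)$. The *port* of $v$ on such a line is the node of the line nearest to $v$. Thus $v$ is its own port on two lines. Its other ports are the remaining nodes of its four *legs*, the straight paths of $r-1$ links starting at $v$.

The *chain policy* with parameter $r$ routes from $s$ to $t$ in three phases. It uses the chains given by Lemma 2 for $L(s)$ and $L(t)$.

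- *First phase:* For each line of $L(s)$, send $1/(2w)$ along a leg from $s$ to its port on that line.
- *Second phase:* Move each share along its chain, changing lines where they meet, to the port of $t$ on the last line. To move a share between two distinct nodes of a line, send half of it each way around the ring.
- *Third phase:* Collect the $2w$ shares from the ports of $t$ along the legs of $t$.

This defines a unit flow for every pair $s\ne t$. Different phases may use the same link.

**Theorem 2.** *Let $k\le N^2/2$. The chain policy $f$ with $r=\lceil\sqrt{k/2}\,\rceil$ satisfies $\mathrm{MaxLoad}(f,d)\le F(k)$ for every $d\in\mathcal D_k$.*

*Proof.* We have $r\le\lceil N/2\rceil$, so $w\le N$ and the policy is defined. Fix a link $\ell$.

The line containing $\ell$ occurs at most once among the chains of a given pair. The second phase therefore puts at most half a share, $c=1/(4w)$, on $\ell$.

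Let $p_s$ be the first-phase flow on $\ell$, which depends only on $s$. The $j$-th link of a leg carries $r-j$ shares. For each $1\le j\le r-1$, the link $\ell$ is the $j$-th link of a leg of exactly one source. Hence

$$
\sum_s p_s=\sum_{j=1}^{r-1}\frac{r-j}{2w}=\frac{r(r-1)}{4w}.
$$

The third-phase flows $q_t$ have the same sum. Lemma 1 now gives

$$
\mathrm{Load}_\ell(f,d)\le\frac{k+2r(r-1)}{4w}=F(k).\qquad∎
$$

The bounds of [1, Theorems 1 and 2] on the optimal load follow at once.

**Corollary 1.** *Let $k\le N^2/2$, and let $k_-\le k\le k_+$ be the nearest integers for which $2k_-$ and $2k_+$ are perfect squares. Then*

$$
\frac{\sqrt{2k_-}}4\le\theta^*(k)\le\frac{\sqrt{2k}}4\le\frac{\sqrt{2k_+}}4 .
$$

*In particular, $\theta^*(k)=\sqrt{2k}/4$ when $2k$ is a perfect square.*

*Proof.* Write $k_-=2m^2$, so that $m\le\lfloor N/2\rfloor$. If $m\geq1$, apply Theorem 1 to $k_-$; if $m=0$, the lower bound is trivial. The upper bound is Theorem 2 together with $F(k)\le\sqrt{2k}/4$. ∎

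## VI. Extension to Dense Traffic

Theorems 1 and 2 give $\theta^*(k)=F(k)$ for $k\le2\lfloor N/2\rfloor^2$. We now complete the formula. The optimality of VLB for $k\ge N^2/2$ is stated in [1, Lemma 2], with the load $N/4$, which is exact only for even $N$.

**Theorem 3.** *For all $N\ge2$ and $k\ge1$, and for both $k$-limited and $k$-sparse traffic, the optimal load is*

$$
\theta^*(k)=F\big(\min\{k,\lfloor N^2/2\rfloor\}\big).
$$

*For $k\ge N^2/2$, this is $N/4$ if $N$ is even and $(N^2-1)/(4N)$ if $N$ is odd.*

*Proof.* By (1), $F(\lfloor N^2/2\rfloor)=\lfloor N^2/4\rfloor/N$. For $k\le N^2/2$, the upper bound is Theorem 2. For larger $k$ we use VLB. Let $h^{u,v}$ split one unit equally over the shortest paths from $u$ to $v$, and set

$$
f^{s,t}=N^{-2}\sum_v\big(h^{s,v}+h^{v,t}\big).
$$

Lemma 1 with $c=0$ bounds the load on $\ell$ by $2N^{-2}\sum_{u,v}h^{u,v}_\ell$. By symmetry this is the same for all $4N^2$ links, so it equals half the mean of $\Delta(u,v)$ over $V\times V$. That mean is $2\lfloor N^2/4\rfloor/N$, as required.

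The optimal load is nondecreasing in $k$, so the lower bound is needed only for $k\le\lfloor N^2/2\rfloor$. Theorem 1 covers this range when $N$ is even. When $N=2n+1$, it leaves $2n^2<k\le2n(n+1)$, which is treated in Appendix C. ∎

## VII. Conclusion

On the square torus with unit capacities, the optimal oblivious load under sparse traffic follows from two counts. Nested cuts around the endpoints give the lower bound, and chains of rows and columns attain it. The routes are explicit, and the same construction serves every source-destination pair.

## Appendix A: Recovering the Split-Diamond Traffic

Theorem 1 of [1] exhibits one matrix that is bad for all symmetric policies. These are the policies invariant under the group generated by translations, the map $i\mapsto-i$ and the exchange of coordinates. This form of the statement also follows from (3).

Let $k\le2\lfloor N/2\rfloor^2$, and let $\ell_0$ be the link from the origin in direction $(0,-1)$. For each link $\ell$, choose an element $\phi_\ell$ of the group that takes $\ell$ to $\ell_0$. Let $\bar d\in\mathcal D_k$ be the average of the matrices $\phi_\ell(d^\ell)$. For a symmetric policy $f$, the left side of (3) equals $\mathrm{Load}_{\ell_0}(f,\bar d)$. So $\bar d$ forces load at least $F(k)$ on every symmetric policy.

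If $N$ is even, the group preserves distances and the set of pairs $(s,s+t^*)$, so $\bar d=d^{\ell_0}$. If also $k=2r^2$, the sources of this matrix are the nodes $s$ with $0\le s_y<N/2$ that satisfy $\Delta(s,0)<r$ or $\Delta(s,t^*)\le r$. This is the Split-Diamond matrix.

## Appendix B: Recovering the LLB Guarantee

This appendix and the next use the integrality theorem for network flows [7]: a feasible flow problem with finite integer capacities, integer supplies and a linear objective has an integer optimal solution. Neither appendix is needed for Sections III–V.

Let $1\le r<N/2$. In LLB the legs have $r$ links, directed away from $s$ and toward $t$. The *stem* of an endpoint consists of the $4r$ other nodes on its legs. Each stem node handles $1/(4r)$ of the traffic. The second phase uses $8r$ link-disjoint paths that avoid the leg links, each carrying $1/(8r)$. The load analysis in [1] uses only the resulting bound

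$$
f^{s,t}_\ell\le\frac1{8r}+p_s+q_t. \tag{4}
$$

Here $p_s=(2r-2j+1)/(8r)$ if $\ell$ is the $j$-th link of a leg of $s$, and $p_s=0$ otherwise. The term $q_t$ is defined in the same way from $t$.

We have $\sum_sp_s=\sum_tq_t=r/8$. By Lemma 1, every policy satisfying (4) has load at most $k/(8r)+r/4$. This is at most $r/2$ for $k\le2r^2$, which is the guarantee of [1, Theorem 2].

Such a policy exists. Mix the chain policies with parameters $r$ and $r+1$, using the weights $(2r-1)/(4r)$ and $(2r+1)/(4r)$. Their second phases contribute at most $1/(16r)$ each. On the $j$-th link of a leg, their first phases contribute $(r-j)/(8r)$ and $(r+1-j)/(8r)$, and likewise for their third phases. So (4) holds for all pairs. For overlapping stems, this mixture takes the place of the modifications in [1, Appendix A].

When the two stems, together with their centers, are disjoint, the mixture also yields the paths of LLB itself. For $0\le h<r$, consider the cross formed by $s$ and the first $h$ nodes of each leg. It is left by $8h$ sideways links and four leg links. Their bounds in (4) sum to

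$$
\frac{8h+4\cdot2(r-h)}{8r}=1.
$$

So every leg link of $s$ is saturated, and likewise for $t$. Remove the flow on the leg links and multiply the rest by $8r$. The result has at most one unit on each link, supply $2$ at each stem node of $s$, and demand $2$ at each stem node of $t$. An integer flow with these properties gives the $8r$ paths.

## Appendix C: The Remaining Range for Odd $N$

Let $N=2n+1$. We first obtain (3) for $k=2n(n+1)$, where $F(k)=n(n+1)/N$.

Consider the $4N^2$ pairs $(s,s+ne)$, where $e$ is any direction. Take $e=(1,0)$; the other directions are symmetric. This pair gives

- weight $(n+1)/N$ to each link in direction $e$ that starts in one of the $n$ columns $s_x,\dots,s_x+n-1$;
- weight $n/N$ to each link in direction $-e$ that starts in one of the $n+1$ columns $s_x,\dots,s_x-n$.

A path for this pair has net horizontal displacement at least $n$ or at most $-(n+1)$. So it uses a weighted link from every column of the first list, or from every column of the second. Every such path, and hence every unit flow, has weight at least $n(n+1)/N$.

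Let $d^\ell$ give each pair a demand equal to the weight which that pair gives to $\ell$. If $\ell$ has direction $e$, then $d^\ell$ has $nN$ pairs with displacement $ne$ and demand $(n+1)/N$. It also has $(n+1)N$ pairs with displacement $-ne$ and demand $n/N$. Each node sends and receives at most one unit, and the total traffic is $2n(n+1)$. Summing the weights of the flows over the $4N^2$ pairs gives (3).

For $2n^2<k<2n(n+1)$, take, link by link, the convex combination of these matrices and those of Theorem 1 for $2n^2$ that has total traffic $k$. Since $F$ is affine on this interval, (3) holds again.

Thus some link has load at least $F(k)$ under a matrix in $\mathcal D_k$. The set $\mathcal D_k$ describes flows of value at most $k$ in a bipartite network with unit node capacities. By the integrality theorem, the load on that link is maximized by an integer matrix, and such a matrix is $k$-sparse. This completes the proof of Theorem 3. ∎
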